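# Dynamic Pricing Has Order-Optimal Worst-Case Signaling for Stationary Solutions of High-Dimensional Sum-Utility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pricing algorithms allow coupled users to reach a stationary solution of a nonconvex sum-utility problem by exchanging marginal costs. We ask whether another kind of signaling could do the same with fewer bits. Consider $Q$ users on any coupling graph with edge set $E$ and no isolated user. Each has $n$ variables and a private smooth cost that is convex in those variables. Let $\kappa=L\Delta/\varepsilon^2$, where $L$ measures the coupling, $\Delta$ bounds the initial optimality gap, and $\varepsilon$ is the stationarity tolerance; the initial prices have norm at most $\sqrt{L\Delta}$. For $\kappa\ge C$ and $n\ge C\ln\kappa\,\ln(Q\kappa)$, with $C$ an absolute constant, we prove that: i) every interactive randomized protocol needs $\Omega(|E|n\kappa)$ bits in the worst case, even with broadcast and unlimited computation; and ii) a quantized dynamic pricing algorithm needs only $O(|E|n\kappa)$ bits. The lower bound concerns general private costs, and does not cover finitely parametrized families such as Shannon rates.

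## I. INTRODUCTION

The users of a network affect each other's performance, and each of them knows only its own objective. Optimizing the sum of the objectives therefore takes signaling. Pricing is the standard way to organize it: every user tells its neighbors how much their variables cost it at the margin [3]. Scutari, Palomar, Facchinei, and Pang [1] turned this idea into a general method, the Distributed Dynamic Pricing Algorithm (DDPA), whose limit points are stationary solutions of the nonconvex social problem; see also [2].

The case for pricing rests on its limited signaling, but a convergence theorem does not say how much signaling is necessary. Users who know their entire cost functions might send global information instead of derivatives, compress across iterations, or keep most links silent. The available lower bounds do not rule this out.

– **Message spaces**: in several economic models, prices are the smallest messages that certify an efficient allocation [4], [5]. Finding the allocation is a different task [6].

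– **Restricted algorithms**: order $1/\varepsilon^2$ oracle calls are needed to find an $\varepsilon$-stationary point [7], and there are distributed versions of this bound [8], [9]. These results restrict how the users access their functions or form their iterates.

– **Unrestricted protocols, convex costs**: the bounds of Tsitsiklis and Luo [10] and their multiparty extension [11] apply to all protocols, but grow only logarithmically in $1/\varepsilon$.

– **Unrestricted protocols, local solutions**: the closest works are [12], [13], which prove that local search and equilibria of potential games are hard in communication. They do not give matching bounds in the accuracy, the dimension, and the network.

We determine the signaling cost of the social problem of [1] up to an absolute constant, for small tolerances and above a polylogarithmic dimension. Specifically: i) we prove a lower bound for arbitrary protocols on every coupling graph without isolated users; ii) we show that a quantized DDPA attains it; and iii) under similar conditions, we obtain a bit lower bound for finite-sum optimization whose order equals the number of scalars sent by variance-reduced methods. Thus, in the worst case, no protocol improves on the order of one price vector per link per iteration, over $L\Delta/\varepsilon^2$ iterations. We know of no earlier tight bound of this kind for smooth nonconvex problems.

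Section II gives the model and the results, and Section III analyzes the algorithm. Section IV builds the hard problems, and Section V bounds the signaling that they require. Section VI concludes.

## II. PROBLEM FORMULATION AND MAIN RESULTS

The $Q$ users are the vertices of a graph with edge set $E$. User $q$ has neighbors $\mathcal N_q$ and degree $d_q\ge1$. Its cost $f_q$ depends on its own strategy $\mathbf x_q\in\mathcal K_q\subseteq\mathbb R^n$ and on those of its neighbors. With the weights absorbed into the costs, the social problem is

$$\underset{\mathbf x\in\mathcal K}{\text{minimize}}\quad U(\mathbf x)\triangleq\sum_{q=1}^Q f_q(\mathbf x_q,\mathbf x_{-q}),\qquad \mathcal K\triangleq\prod_q\mathcal K_q. \tag{1}$$

The price that $r\in\mathcal N_q$ charges to $q$ is $\mathbf p_{rq}\triangleq\nabla_{\mathbf x_q}f_r$. We write $\mathbf p$ for the vector of all these prices and $\boldsymbol\pi_q\triangleq\sum_{r\in\mathcal N_q}\mathbf p_{rq}$. The gradient of the priced objectives with base point $\mathbf y$ is

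$$\mathbf G(\mathbf x;\mathbf y)\triangleq\big(\nabla_{\mathbf x_q}f_q(\mathbf x_q,\mathbf y_{-q})+\boldsymbol\pi_q(\mathbf y)\big)_{q=1}^Q,$$

so that $\mathbf G(\mathbf x;\mathbf x)=\nabla U(\mathbf x)$.

**Assumption 1**: *i)* Each $\mathcal K_q$ is closed and convex, and each $f_q$ is twice continuously differentiable and convex in $\mathbf x_q$; *ii)* for all $\mathbf x,\mathbf y\in\mathcal K$,

$$\|\mathbf G(\mathbf x;\mathbf y)-\nabla U(\mathbf x)\|\le L\|\mathbf x-\mathbf y\|,\qquad \|\mathbf p(\mathbf x)-\mathbf p(\mathbf y)\|\le L\|\mathbf x-\mathbf y\|;$$

and *iii)* the starting point $\mathbf x^{(0)}\in\mathcal K$ satisfies $U(\mathbf x^{(0)})-\inf_{\mathcal K}U\le\Delta$ and $\|\mathbf p(\mathbf x^{(0)})\|^2\le L\Delta$. □

Every problem admitted in [1] satisfies these conditions for some $L$ and $\Delta$. The constant $L$ places no bound on the curvature of $f_q$ in $\mathbf x_q$.

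A point $\mathbf x\in\mathcal K$ is *$\varepsilon$-stationary* if

$$\operatorname{res}(\mathbf x)\triangleq\operatorname{dist}\big(\mathbf 0,\nabla U(\mathbf x)+N_{\mathcal K}(\mathbf x)\big)\le\varepsilon,$$

where $N_{\mathcal K}$ is the normal cone. Without constraints, this reads $\|\nabla U(\mathbf x)\|\le\varepsilon$.

The graph, $\mathcal K$, $\mathbf x^{(0)}$, $L$, $\Delta$, and $\varepsilon$ are public, whereas $f_q$ is known only to user $q$. In a *protocol*, the users broadcast bits one at a time, and the past bits determine the next speaker. A bit may be any function of the speaker's cost, the past bits, and public or private randomness. All information exchanged, including information about strategies, passes through these bits. At the end each user outputs its own $\mathbf x_q$.

Let $B^\star$ be the least worst-case number of bits of a protocol that returns an $\varepsilon$-stationary point with probability at least $2/3$ on every problem satisfying Assumption 1.

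**Theorem 1**: *There is an absolute constant $C_0$ with the following property. For every graph without isolated users, if*

$$\kappa\triangleq L\Delta/\varepsilon^2\ge C_0\qquad\text{and}\qquad n\ge C_0\ln\kappa\,\ln(Q\kappa), \tag{2}$$

*then*

$$C_0^{-1}\,|E|\,n\,\kappa\ \le\ B^\star\ \le\ C_0\,|E|\,n\,\kappa .$$

*Algorithm 1 below attains the upper bound. The lower bound holds already for $\mathcal K_q=\mathbb R^n$, coercive $U$, and $C^\infty$ costs with bounded second derivatives.* □

The proof also applies to the finite-sum model of distributed learning.

**Corollary 2**: *Let an even number $D$ of workers hold functions on $\mathbb R^n$, each with $L$-Lipschitz gradient, whose average $F$ satisfies $F(\mathbf 0)-\inf F\le\Delta$. Suppose that (2) holds with $D$ in place of $Q$ and $L\Delta/(\sqrt D\varepsilon^2)$ in place of $\kappa$. Every protocol that lets a server find a point with $\|\nabla F\|\le\varepsilon$, with probability at least $2/3$, uses $\Omega(\sqrt D\,nL\Delta/\varepsilon^2)$ bits in the worst case.* □

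In this range SPIDER [14] uses $O(\sqrt D\,L\Delta/\varepsilon^2)$ component gradients, each of which has $n$ entries.

Below, $C$ denotes absolute constants that may change from line to line. Information is measured in nats, and TV is the total variation distance.

## III. QUANTIZED DYNAMIC PRICING

We run the DDPA of [1] with proximal gain $L$ and encode its messages differentially, an idea that goes back at least to [10].

To *round a vector with step $h$* is to replace each entry, independently, by one of the two adjacent multiples of $h$, with probabilities that preserve its mean. To *send* a rounded vector is to transmit, for each entry, the integer number $j$ of steps by which it has changed since the previous iteration (initially, its difference from zero). A unary code does this with at most $|j|+2\le j^2+2$ bits.

**Algorithm 1: Quantized DDPA**

**Data**: $h=\varepsilon/(100\sqrt{2|E|n})$, $h_q=\sqrt{d_q}\,h/L$, $\bar t=\lceil1000\kappa\rceil$, and a public $t^\star$ uniform on $\{1,\dots,\bar t\}$. Set $t=0$.

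**(S.1)**: If $t=t^\star$, output $\mathbf x^{(t)}$ and STOP.

**(S.2)**: Each $q$ rounds $\mathbf x_q^{(t)}-\mathbf x_q^{(0)}$ with step $h_q$ and sends it to its neighbors. Adding back $\mathbf x_q^{(0)}$ and projecting onto $\mathcal K_q$ gives $\mathbf y_q^{(t)}$.

**(S.3)**: Each $r$ rounds $\mathbf p_{rq}(\mathbf y^{(t)})$ with step $h$ and sends it to $q\in\mathcal N_r$. Let $\tilde{\boldsymbol\pi}_q$ be the sum of the prices that $q$ receives.

**(S.4)**: Each $q$ computes

$$\mathbf x_q^{(t+1)}=\underset{\mathbf x_q\in\mathcal K_q}{\operatorname{argmin}}\Big\{f_q(\mathbf x_q,\mathbf y_{-q}^{(t)})+\tilde{\boldsymbol\pi}_q^T\mathbf x_q+\tfrac L2\|\mathbf x_q-\mathbf x_q^{(t)}\|^2\Big\}.$$

Set $t\leftarrow t+1$ and return to (S.1).

**Proposition 3**: *Under Assumption 1, with $\kappa\ge1$, the output of Algorithm 1 is $\varepsilon$-stationary with probability at least $0.9$. The expected number of bits is $O(|E|n\kappa)$, even if every message is charged once per recipient.* □

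*Proof*: Consider all $\bar t$ iterations. Put $\mathbf w_t=\mathbf x^{(t+1)}-\mathbf x^{(t)}$ and

$$\zeta_t=L\|\mathbf x^{(t)}-\mathbf y^{(t)}\|+\|\tilde{\boldsymbol\pi}-\boldsymbol\pi(\mathbf y^{(t)})\|.$$

The first term is at most $\varepsilon/100$. The price rounding errors are independent and centered, so the second has mean square at most $2|E|nh^2=\varepsilon^2/10^4$. Hence $\mathbb E\zeta_t^2\le\varepsilon^2/1000$.

Let $\Phi(\mathbf x)=\sum_q[f_q(\mathbf x_q,\mathbf y^{(t)}_{-q})+\tilde{\boldsymbol\pi}_q^T\mathbf x_q]$. This function is convex, and

$$\|\nabla\Phi(\mathbf x)-\nabla U(\mathbf x)\|\le L\|\mathbf x-\mathbf x^{(t)}\|+\zeta_t. \tag{3}$$

Strong convexity in (S.4) gives $\Phi(\mathbf x^{(t+1)})\le\Phi(\mathbf x^{(t)})-L\|\mathbf w_t\|^2$. Integrating (3) along the step, we obtain

$$U(\mathbf x^{(t+1)})-U(\mathbf x^{(t)})\le-\tfrac L2\|\mathbf w_t\|^2+\zeta_t\|\mathbf w_t\|\le-\tfrac L4\|\mathbf w_t\|^2+\zeta_t^2/L .$$

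Therefore

$$L^2\sum_t\|\mathbf w_t\|^2\le4L\Delta+4\sum_t\zeta_t^2. \tag{4}$$

The optimality condition of (S.4) and (3) give $\operatorname{res}(\mathbf x^{(t+1)})\le2L\|\mathbf w_t\|+\zeta_t$. Thus

$$\mathbb E\operatorname{res}(\mathbf x^{(t^\star)})^2\le32L\Delta/\bar t+34\varepsilon^2/1000<\varepsilon^2/10,$$

and Markov's inequality proves the first claim.

Rounding moves each entry by less than one step. Moreover,

$$\|\mathbf p(\mathbf y^{(t)})-\mathbf p(\mathbf y^{(t-1)})\|\le L\|\mathbf w_{t-1}\|+\varepsilon/50 .$$

Since $d_q/h_q^2=L^2/h^2$, iteration $t\ge1$ uses at most $C|E|n(1+L^2\|\mathbf w_{t-1}\|^2/\varepsilon^2)$ bits. Iteration $0$ uses at most $C|E|n\kappa$ bits by Assumption 1 iii). Summing and applying (4) proves the second claim. ∎

Aborting the algorithm at ten times the bound on its expected length gives the upper bound of Theorem 1.

## IV. HARD SOCIAL PROBLEMS

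### A. An informal look: Why can no iteration be skipped?

We hide a sequence of $T\asymp\kappa$ labels in the costs of a user and its $d$ neighbors. Moving from one label to the next requires a vector about which each neighbor knows very little, and this costs order $dn$ bits. Guessing a later label is harder still, because it is the only common element of two large private sets.

The main difficulty is to make every approximate stationary point reveal the last label, using a function with bounded curvature and an optimality gap of order $T$. There are too few variables to store the whole sequence. We instead store $O(\log T)$ checkpoints at geometrically growing scales, and use convex penalties to keep false labels out of them.

Paths have been embedded in continuous potentials in [13], [15], and recursive checkpointing is familiar from reversible computation [16]. The construction below loses only constant factors.

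### B. Chains

Let $T=2^S\le\kappa$, with $S$ chosen in Section V. Set

$$\beta=10^{-14},\quad\gamma=\sqrt\beta,\quad\nu=\lfloor n/2\rfloor,\quad H=\lceil e^{\beta\nu/200}\rceil,$$

$$N=Q^2nT,\quad J=10^5N,\quad m=\lceil\log_2(10^3QTJ^2)\rceil .$$

For $C_0$ large, (2) implies

$$\ln(QTJ)\le\beta^2\nu, \tag{5}$$

and makes $(S+1)(m+S)/n$ as small as we wish. Indeed, $m=O(\ln(Q\kappa)+\ln n)$ and $\ln\kappa\le\sqrt{n/C_0}$.

A *chain* belongs to one user, its *owner*, and to the owner's $d$ neighbors. The *shares* of a *key* $\mathbf c\in\{\pm1\}^\nu$ are random vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_d\in\{\pm1\}^\nu$. Given the key, their entries are independent, with

$$\mathbb E\,\xi_{rj}=b\,c_j,\qquad b=\sqrt{\beta/d}.$$

The labels of layer $i=1,\dots,T$ form the set $\mathcal L_i=\{i\}\times\{0,1\}^m$. In each such layer we first draw the following records independently.

– The owner gets $J$ records. Each consists of a uniform label in $\mathcal L_i$ and a list of $H$ independent uniform vectors in $\{\pm1\}^\nu$.

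– The neighbors jointly get $J$ records. Each consists of a uniform label in $\mathcal L_i$ and the shares of a fresh uniform key. All neighbors see the label, neighbor $r$ sees only the share $\boldsymbol\xi_r$, and nobody sees the key.

Layer $0$ has a single label $\ell_0$ and a single neighbor record, which is called *true*. In each layer $i\ge1$ we choose uniformly one true record on each side and make two changes:

1. The true neighbor record receives the label of the true owner record. This is the *true label* $\ell_i$.
2. Let $\mathbf c_i$ be the key of the true neighbor record of layer $i-1$. It overwrites a uniformly chosen entry of the list in the true owner record of layer $i$. We call this change *link $i$*.

For a neighbor record with label $\ell$, put $\mathbf z_\ell=(d\nu)^{-1/2}\sum_r\boldsymbol\xi_r$. For all other labels put $\mathbf z_\ell=\mathbf 0$. The chain is *regular* if:

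(R1) no two labels coincide, apart from the planted coincidences;

(R2) $\|\mathbf z_\ell\|\le2$ for all $\ell$;

(R3) for every $i$, $\mathbf z_{\ell_{i-1}}^T\mathbf c_i\ge\frac34\gamma\sqrt\nu$, whereas $\mathbf z_{\ell_{i-1}}^T\mathbf c\le\frac14\gamma\sqrt\nu$ for every other list entry $\mathbf c$ of layer $i$.

Given the key, the centered entries $Y_j$ of $\sqrt\nu\,\mathbf z_\ell$ are independent and sub-Gaussian with parameter $1$, so $\mathbb Ee^{Y_j^2/4}\le\sqrt2$. Hence $\sum_jY_j^2\le3\nu$, and so $\|\mathbf z_\ell\|\le\sqrt3+\gamma$, except with probability $0.7^\nu$. Applying Hoeffding's inequality to (R3), the probability that one of $Q$ chains is irregular is at most

$$QT\big(4J^22^{-m}+2J\,0.7^\nu+e^{-\beta\nu/32}+JHe^{-\beta\nu/128}\big)\le0.01. \tag{6}$$

### C. From chains to cost functions

**Proposition 4**: *A regular chain determines $C^\infty$ functions $V_0,\dots,V_d$ on $\mathbb R^n$, where $V_0$ depends only on the owner's data and $V_r$ only on the data of neighbor $r$. With $V=\sum_{r=0}^dV_r$:*

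*(a) $\nabla V$ and $\nabla V_0$ are $C$-Lipschitz; for $r\ge1$, $\nabla V_r$ is $C/\sqrt d$-Lipschitz and $\|\nabla V_r(\mathbf 0)\|\le C/\sqrt d$;*

*(b) $V$ is coercive and $V(\mathbf 0)-\inf V\le CT$;*

*(c) a fixed rule recovers $\ell_T$ from any $\mathbf x$ with $\|\nabla V(\mathbf x)\|\le1$.* □

*Proof*: We construct functions with Lipschitz gradients for which (c) holds whenever $\|\nabla V\|<2$. Convolving all of them with one smooth kernel of sufficiently small support then gives the statement.

*Step 1: Registers.* Assign to the labels of layers $1,\dots,T$ public unit vectors $\mathbf e_\ell\in\mathbb R^k$ with pairwise inner products at most $1/2$. Random sign vectors show that $k=O(m+S)$ suffices.

The variable $\mathbf x$ consists of $\mathbf a\in\mathbb R^\nu$, one *register* $\mathbf v_0\in\mathbb R^k$ of level $0$, and two registers $\mathbf u_s,\mathbf v_s\in\mathbb R^k$ of each level $s=1,\dots,S$. These fit in $\mathbb R^n$. Any spare coordinates contribute their squared norm to $V_0$ and play no further role.

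Level $s$ has scale $W_s=W(3/2)^s$, where $W\ge1$ is an absolute constant fixed in Step 3. For a register $\mathbf y$ of that level, put $\delta_\ell(\mathbf y)=\|\mathbf y/W_s-\mathbf e_\ell\|$. Fix smooth nonincreasing functions $\chi,\psi,\rho:[0,\infty)\to[0,1]$, constant near $0$, such that

– $\chi=1$ on $[0,\frac18]$ and $\chi=0$ on $[\frac14,\infty)$;

– $\psi'\le-\frac14$ on $[\frac18,\frac14]$ and $\psi=0$ on $[\frac13,\infty)$;

– $\rho'\le-\frac14$ on $[\frac18,3]$ and $\rho=0$ on $[4,\infty)$.

Write $\chi_\ell=\chi\circ\delta_\ell$, and likewise $\psi_\ell$ and $\rho_\ell$. The vectors $\mathbf e_\ell$ are at least $1$ apart. Thus the $\chi_\ell$ have disjoint supports, and so do the $\psi_\ell$.

Let $\mathcal A$ be the convex hull of $\mathbf 0$ and the $\mathbf e_\ell$ of the owner's labels. Define $\mathcal B$ in the same way from the neighbors' labels in layers $1,\dots,T$. The *wall* of a level-$s$ register is the convex function

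$$\Psi(\mathbf y)=\operatorname{dist}^2(\mathbf y,W_s\mathcal A)+\operatorname{dist}^2(\mathbf y,W_s\mathcal B).$$

It vanishes at $\mathbf 0$ and at $W_s\mathbf e_\ell$ for every true $\ell$. By (R1), any other $\mathbf e_\ell$ is at distance at least $1/2$ from $\mathcal A$ or from $\mathcal B$.

*Step 2: The recursion.* For every dyadic interval $I\subseteq\{1,\dots,T\}$ of length $2^s$, and every label $\ell$ of the layer just before $I$, we define a function $F_{I,\ell}$. It depends on $\mathbf a$ and the registers of level at most $s$, and takes values in an interval $[-R_s,0]$.

For a list entry $\mathbf c$ of layer $i$, let $\ell(\mathbf c)$ be the label of its record, and let

$$\Omega_{\mathbf c}=\big\{\mathbf a:\ \mathbf a^T\mathbf c\ge\tfrac58\gamma\sqrt\nu,\ \ \mathbf a^T\mathbf c'\le\tfrac38\gamma\sqrt\nu\ \text{ for all other entries }\mathbf c'\text{ of layer }i\big\}.$$

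Within a layer, these sets are convex and at least $\gamma/4$ apart. Empty ones are discarded.

Let $\boldsymbol\sigma(\mathbf a)=\varsigma(\|\mathbf a\|)\mathbf a/\|\mathbf a\|$, where $\varsigma$ is smooth, concave, equal to the identity on $[0,3]$, and constant on $[5,\infty)$. Then $\|\boldsymbol\sigma\|\le5$ and its Jacobian satisfies $\|D\boldsymbol\sigma\|\le1$. With $\lambda=300W(1+\max|\chi'|)/\gamma^2$, set

$$F_{\{i\},\ell}=-\lambda\big(10+\mathbf z_\ell^T\boldsymbol\sigma(\mathbf a)\big)-8W_0\sum_{\mathbf c\text{ in layer }i}\chi\Big(\frac{4\operatorname{dist}(\mathbf a,\Omega_{\mathbf c})}{\gamma}\Big)\rho_{\ell(\mathbf c)}(\mathbf v_0). \tag{7}$$

At most one term of the sum is nonzero, so we may take $R_0=20\lambda+8W$.

Now let $s\ge1$. Suppose that the left half $I'$ of $I$ ends at $i$ and the right half $I''$ ends at $j$. For a level-$s$ register $\mathbf y$, define the *copy term*

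$$P_i(\mathbf y)=8W_s\sum_{\ell'\in\mathcal L_i}\chi_{\ell'}(\mathbf v_{s-1})\,\rho_{\ell'}(\mathbf y)\in[0,8W_s],$$

and define $P_j$ likewise. With $D_s=R_{s-1}+8W_s$, set

$$\begin{aligned}F_{I,\ell}={}&\Big(1-\sum_{\ell'\in\mathcal L_i}\chi_{\ell'}(\mathbf u_s)\Big)\big[F_{I',\ell}-P_i(\mathbf u_s)\big]\\&+\sum_{\ell'\in\mathcal L_i}\chi_{\ell'}(\mathbf u_s)\big[F_{I'',\ell'}-P_j(\mathbf v_s)-D_s\big]-8W_s\sum_{\ell'\in\mathcal L_i}\psi_{\ell'}(\mathbf u_s).\end{aligned} \tag{8}$$

The first square bracket lies in $[-D_s,0]$ and the second in $[-2D_s,-D_s]$. We may therefore take $R_s=2R_{s-1}+24W_s$, which gives

$$R_s\le2^s(R_0+72W)\le CW2^s, \tag{9}$$

with $C$ independent of $W$. Finally, let $F=F_{\{1,\dots,T\},\ell_0}$ and

$$V=F+\tfrac\lambda2\|\mathbf a\|^2+\sum_{\text{registers }\mathbf y}\Psi(\mathbf y).$$

Part (b) follows from (9).

*Step 3: The walls exclude false labels.* Suppose that $\|\nabla V(\mathbf x)\|<2$, and let $\mathbf y$ be a register of level $s$. It enters the recursion at level $s$, and possibly through a copy term at level $s+1$. Higher levels only take convex combinations and add terms that do not involve $\mathbf y$. Hence (9) gives $\|\nabla_{\mathbf y}F\|\le C(4/3)^s$, with $C$ independent of $W$.

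Let $\omega$ be the larger of the two distances in $\Psi(\mathbf y)$. Convexity and $\Psi(\mathbf 0)=0$ give

$$\|\nabla\Psi(\mathbf y)\|\ge\frac{\Psi(\mathbf y)}{\|\mathbf y\|}\ge\frac{\omega^2}{W_s+\omega}\qquad(\mathbf y\ne\mathbf 0).$$

If $\omega\ge W_s/8$, this is at least $W_s/72$. Fix $W$ so large that $W_s/72>2+C(4/3)^s$ for all $s$. Then $\omega<W_s/8$. It follows that $\delta_\ell(\mathbf y)<3$ for all labels and $\delta_\ell(\mathbf y)>3/8$ for all false labels. In particular, $\chi_\ell$ and $\psi_\ell$ vanish near $\mathbf x$ unless $\ell$ is true.

To *pull $\mathbf y$ to $\ell$* is to move it at unit speed straight toward $W_s\mathbf e_\ell$. For true $\ell$, pulling does not increase the wall, and does not decrease $\chi_\ell$, $\psi_\ell$, or $\rho_\ell$. Moreover, $8W_s\psi_\ell$ grows at rate at least $2$ when $\delta_\ell\in[\frac18,\frac14]$. The same holds for $8W_s\rho_\ell$ when $\delta_\ell\in[\frac18,3]$.

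*Step 4: Proof of (c).* We first descend the recursion. Call $I$ *active* if, near $\mathbf x$, the levels above it give weight $1$ to $F_{I,\ell}$ with $\ell$ true. The whole interval is active.

Let $I$ be active at level $s\ge1$, and pull $\mathbf u_s$ to $\ell_i$. In (8) this shifts weight from the first bracket to the second, which is no larger. It increases neither bracket, nor the wall. If $\delta_{\ell_i}(\mathbf u_s)\in[\frac18,\frac14]$, the last term of (8) makes $V$ fall at rate at least $2$, which is impossible. Hence either $\delta_{\ell_i}(\mathbf u_s)>\frac14$ and $I'$ is active, or $\delta_{\ell_i}(\mathbf u_s)<\frac18$ and $I''$ is active.

We thus reach an active singleton $\{i\}$. By (7), the choice of $\lambda$, and $\|\nabla_{\mathbf a}V\|<2$,

$$\|\mathbf a-D\boldsymbol\sigma(\mathbf a)^T\mathbf z_{\ell_{i-1}}\|<\gamma/8 .$$

By (R2), $\|\mathbf a\|<3$, so $D\boldsymbol\sigma(\mathbf a)$ is the identity. By (R3), $\mathbf a\in\Omega_{\mathbf c_i}$. The last term of (7) is therefore $-8W_0\rho_{\ell_i}(\mathbf v_0)$.

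We now ascend, proving that $\delta_{\ell_j}(\mathbf v_s)<\frac18$, where $j$ is the end of the active interval of level $s$. Near $\mathbf x$, the only higher-level term containing $\mathbf v_s$ is a copy term for layer $j$. Its contribution to $V$ does not increase when $\mathbf v_s$ is pulled to $\ell_j$.

For $s=0$, if the claim failed, this pull would decrease $V$ at rate at least $2$. Suppose next that the claim holds at level $s-1$. If the left half were active at level $s$, its copy term would equal $8W_s\rho_{\ell_i}(\mathbf u_s)$, with $\delta_{\ell_i}(\mathbf u_s)\in(\frac14,3)$. Pulling $\mathbf u_s$ to $\ell_i$ would then decrease $V$ at rate at least $2$. So the right half is active, and its copy term equals $8W_s\rho_{\ell_j}(\mathbf v_s)$. Pulling $\mathbf v_s$ to $\ell_j$ proves the claim at level $s$.

At level $S$ we conclude that $\mathbf e_{\ell_T}$ is the label vector nearest to $\mathbf v_S/W_S$. This proves (c).

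*Step 5: Proof of (a).* Let $g_s$ bound the gradients of the level-$s$ functions, and let $A_s$ bound their Hessians, which exist almost everywhere. The squared distance to a convex set has a $2$-Lipschitz gradient, and $\chi$ is constant near $0$. Hence $g_0,A_0\le C$.

In (8), at most two weights are nonzero at any point. Their first and second derivatives are $O(1/W_s)$ and $O(1/W_s^2)$. The product rule gives

$$g_s\le g_{s-1}+C\frac{R_s}{W_s},\qquad A_s\le A_{s-1}+C\Big(\frac{g_{s-1}}{W_s}+\frac{R_s}{W_s^2}\Big). \tag{10}$$

The coefficients of the leading terms are $1$ because the weights form a convex combination. Thus $g_s\le C(4/3)^s$, and the increments of $A_s$ are at most $C(8/9)^s$. Consequently $A_S\le C$, and $\nabla V$ is $C$-Lipschitz.

When (8) is unrolled, $F$ becomes a convex combination of the functions (7), with public weights, plus a public function. In each function (7), neighbor $r$ contributes $-\lambda(d\nu)^{-1/2}\boldsymbol\xi_r^T\boldsymbol\sigma(\mathbf a)$, or zero if it has no record with that label. Let $V_r$ be the same convex combination of these contributions, plus $1/d$ times the $\mathcal B$-part of every wall. The remainder $V_0$ involves only the owner's data.

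The estimate (10) applies to $V_0$ and to $\sqrt d\,V_r$, which gives their Lipschitz bounds. Near $\mathbf 0$, all the weight is on $F_{\{1\},\ell_0}$, and the walls have zero gradient at $\mathbf 0$. This gives the bound on $\nabla V_r(\mathbf 0)$. ∎

## V. THE SIGNALING NEEDED TO FOLLOW A CHAIN

We use the information-cost method of [18], together with sparse random sets as in [17]. Recall the rectangle property: given the inputs of a private-coin protocol, the probability of a transcript prefix is a product of one factor per user. That factor is the probability that the user's own moves agree with the prefix.

### A. One link

**Lemma 5**: *Consider a table with $J'$ columns and independent entries, identically distributed within each row. Let $M$ be any random variable with at most $2^{N'}$ values. Let $X$ consist of one entry from each row, at uniform positions independent of each other, of the table, and of $M$. Then the law of $(X,M)$ is within $\sqrt{N'/J'}$ in TV of the product of its marginals.* □

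*Proof*: Given the positions, their $J'$ cyclic shifts select independent tuples. The informations that $M$ carries about these tuples sum to at most $N'\ln2$. The shifts are symmetric and $X$ is independent of the positions, so $I(X;M)\le N'/J'$. Apply Pinsker's inequality. ∎

The next lemma measures information under the law in which the link is present. This will allow us to add the costs of all the links.

**Lemma 6**: *Let $d$ neighbors hold the shares of a uniform key $\mathbf c$, and let an owner hold a list of $H$ vectors. Under $\mathbb P^0$, the list is uniform and independent of the key and the shares. Under $\mathbb P^1$, the key overwrites a uniform position of the list. Consider a private-coin protocol, possibly with further users who have no input, whose transcript $M$ has at most $N$ bits. Assume (5). If the two laws of $M$ differ by at least $1/4$ in TV, then*

$$\sum_{r=1}^dI^1(\boldsymbol\xi_r;M\mid\mathbf c)\ge\beta d\nu,$$

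*where the superscript indicates the law used.* □

*Proof*: Suppose that the sum is smaller than $\beta d\nu$. Put $\theta=10^{-6}$, and note that (5) gives $\nu\ge\beta^{-2}$ and $\ln(N+1)\le\beta^2\nu$.

*Step 1: Few neighbors reveal much.* Let $g_r(\boldsymbol\xi_r,\mu)$ be the factor of neighbor $r$ for a prefix $\mu$. Let $\bar g_r(\mu)$ be its average over a uniform input, and put $Z_r=g_r/\bar g_r\le2^\nu$.

Compare $\mathbb P^1$ with the law in which $r$ plays with a fresh uniform vector instead of $\boldsymbol\xi_r$. On $(\mathbf c,\boldsymbol\xi_r,\mu)$, the likelihood ratio is $Z_r$. The divergence between the two laws is

$$\mathbb E^1\ln Z_r(M)\le I^1(\boldsymbol\xi_r;M\mid\mathbf c)+\beta\nu .$$

Indeed, the excess over the mutual information is the divergence between the two laws of $(\mathbf c,M)$. By data processing, it is at most the divergence of a share from the uniform law, which is at most $b^2\nu$.

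Let $\mathcal E_r$ be the event that $Z_r$ ever exceeds $e^{\theta\nu}$. Under the comparison law, $Z_r$ is a nonnegative martingale of mean $1$, so $\mathcal E_r$ has probability at most $e^{-\theta\nu}$. Data processing for this event gives

$$\mathbb P^1(\mathcal E_r)\le\frac{I^1(\boldsymbol\xi_r;M\mid\mathbf c)+\beta\nu+1}{\theta\nu}.$$

Thus $\sum_r\mathbb P^1(\mathcal E_r)\le3\beta d/\theta$.

*Step 2: A stopped protocol.* Before each of its bits, neighbor $r$ now sends a flag saying whether that bit would take $Z_r$ above $e^{\theta\nu}$ for the first time. As soon as more than $\theta d$ flags have been raised, the protocol aborts without sending the pending bit. (Stopping a protocol according to the information it has revealed is also the theme of [21].) By Markov's inequality,

$$\mathbb P^1(\text{abort})\le3\beta/\theta^2=0.03. \tag{11}$$

The new transcript $M^*$ has at most $2N$ bits. It is specified by a prefix $\mu$ of $M$ and the $d$ flag times. At that prefix, all but at most $\theta d$ neighbors have $Z_r\le e^{\theta\nu}$. Hence $\sum_r\ln Z_r\le2\theta d\nu$.

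Let $\bar P(\mu)$ be the probability of the prefix $\mu$ when the list and all the shares are independent and uniform. The numbers $\bar P(\mu)(N+1)^{-d-1}$ sum to at most $1$ over all prefixes and flag times. Also,

$$\mathbb P^0(M^*\mid\boldsymbol\xi,\mathbf c)\le\bar P(\mu)\prod_rZ_r .$$

Using those numbers as a reference measure, and the independence of the shares given $\mathbf c$, we obtain

$$\sum_rI^0(\boldsymbol\xi_r;M^*\mid\mathbf c)\le I^0(\boldsymbol\xi;M^*\mid\mathbf c)\le2\theta d\nu+(d+1)\ln(N+1)\le3\theta d\nu. \tag{12}$$

*Step 3: Little is learned about the key.* This step is a distributed data processing inequality in the spirit of [19], [20]. Let $P_{\mathbf c}$ be the law of $M^*$ given $\mathbf c$ under $\mathbb P^0$. Let $\mathbf c^j$ be $\mathbf c$ with entry $j$ flipped, and put

$$\alpha_{rj}=\mathbb E^0[c_j\xi_{rj}\mid\mathbf c,M^*]-b .$$

Flipping $c_j$ multiplies the probability of $\boldsymbol\xi_r$ by $1-2b(c_j\xi_{rj}-b)/(1-b^2)$. By the rectangle property,

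$$\frac{P_{\mathbf c^j}(M^*)}{P_{\mathbf c}(M^*)}=\prod_r\Big(1-\frac{2b\,\alpha_{rj}}{1-b^2}\Big).$$

We have $\mathbb E^0\alpha_{rj}=0$, and $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$. Therefore

$$\mathbb E\,\mathrm{KL}(P_{\mathbf c}\|P_{\mathbf c^j})\le5b^2\sum_r\mathbb E^0\alpha_{rj}^2 .$$

Pinsker's inequality and the conditional independence of the entries give $\sum_j\mathbb E^0\alpha_{rj}^2\le2I^0(\boldsymbol\xi_r;M^*\mid\mathbf c)$. Since the entries of $\mathbf c$ are independent, convexity of the divergence and (12) yield

$$I^0(\mathbf c;M^*)\le\sum_jI^0(c_j;M^*\mid\mathbf c_{-j})\le\sum_j\mathbb E\,\mathrm{KL}(P_{\mathbf c}\|P_{\mathbf c^j})\le30\,\theta\beta\nu. \tag{13}$$

*Step 4: The link is not detected.* Let $\tau(\mathbf c,M^*)$ be the owner's average factor when $\mathbf c$ is planted, divided by its average factor for a uniform list. The TV distance between the two laws of $(\mathbf c,M^*)$ is $\mathbb E^0(1-\tau)^+$.

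Apply Lemma 5 to the list under $\mathbb P^0$. It shows that if $\mathbf c$ is replaced by a uniform vector independent of $M^*$, the mean of $(1-\tau)^+$ is at most $\sqrt{2N/H}$.

Put $\iota=\ln(2^\nu\,\mathbb P^0(\mathbf c\mid M^*))$. Then $\mathbb E^0\iota^+\le I^0(\mathbf c;M^*)+1$. Splitting according to whether $\iota>\beta\nu/800$ and using (13), we get

$$\mathbb E^0(1-\tau)^+\le\frac{800(30\theta\beta\nu+1)}{\beta\nu}+e^{\beta\nu/800}\sqrt{2N/H}\le0.03 .$$

Unless the protocol aborts, $M^*$ determines $M$. By (11), the two laws of $M$ therefore differ by at most $0.06$ in TV, a contradiction. ∎

### B. Proof of the lower bound in Theorem 1

*The instance.* Draw an independent chain for each owner $q$, and let $V_0^q$ and $V_r^q$, $r\in\mathcal N_q$, be its functions. With $C$ as in Proposition 4, add $\frac C2\|\cdot\|^2$ to $V_0^q$ and subtract $\frac C{2d_q}\|\cdot\|^2$ from each $V_r^q$. This makes $V_0^q$ convex, leaves the sum $V^q$ unchanged, and preserves (a) with a larger constant.

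Put $\varepsilon_q^2=10\varepsilon^2d_q/|E|$, so that $\sum_q\varepsilon_q^2=20\varepsilon^2$. Let $L'$ be a sufficiently small absolute multiple of $L$. Take $\mathcal K_q=\mathbb R^n$, $\mathbf x^{(0)}=\mathbf 0$, and

$$\varphi_r^q(\mathbf x_q)=\frac{\varepsilon_q^2}{L'}\,V_r^q\Big(\frac{L'\mathbf x_q}{\varepsilon_q}\Big),\qquad f_q(\mathbf x)=\varphi_0^q(\mathbf x_q)+\sum_{r\in\mathcal N_q}\varphi_q^r(\mathbf x_r).$$

Suppose that all chains are regular. The price $\mathbf p_{rq}=\nabla\varphi_r^q$ depends only on $\mathbf x_q$. It is $CL'/\sqrt{d_q}$-Lipschitz, and $\boldsymbol\pi_q$ is $CL'$-Lipschitz. Since $\mathbf G(\mathbf x;\mathbf y)-\nabla U(\mathbf x)=\boldsymbol\pi(\mathbf y)-\boldsymbol\pi(\mathbf x)$, Assumption 1 ii) holds. Moreover,

$$\|\mathbf p(\mathbf 0)\|^2\le C\varepsilon^2\le L\Delta,\qquad U(\mathbf 0)-\inf U\le C\varepsilon^2T/L .$$

Choose $T$ as the largest power of two not exceeding $\kappa/C$. Then Assumption 1 holds, and $T\asymp\kappa$.

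*Reduction to chains.* Take a correct protocol with $B$ bits. We may assume $B\le|E|nT$, since otherwise we are done. Extend each user's behavior arbitrarily to data on which it is undefined, and cut off the protocol after $B$ bits. Then let each owner announce the final label that it decodes from its output. The resulting transcript $M$ has at most $B+Qm\le N$ bits.

By (6), we can fix the protocol's randomness so that, with probability at least $0.66$, all chains are regular and $\|\nabla U\|\le\varepsilon$. Give user $q$ the weight $d_q/(2|E|)$. On this event, the users with $\|\nabla_{\mathbf x_q}U\|>\varepsilon_q$ have total weight at most $1/20$. All others announce their true final label, by Proposition 4(c).

The weighted average probability of a correct announcement is thus at least $0.627$. Call $q$ *successful* if its own probability is at least $1/2$. The successful users have weight at least $1/4$, so

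$$\sum_{q\text{ successful}}d_q\ge|E|/2. \tag{14}$$

*Every link matters.* Fix a successful $q$ and an index $i$. Let $\mathbb P^1$ be the actual law, and let $\mathbb P^0$ be the law in which link $i$ of the chain of $q$ is omitted. We claim that, under $\mathbb P^0$, user $q$ announces $\ell_T$ with probability at most $0.01$.

Condition on the other chains and on the layers before $i$. Under $\mathbb P^0$, these are independent of layers $i,\dots,T$. Let $X$ and $Y$ be the true owner records and the true neighbor records of the latter layers. Although $X$ and $Y$ are correlated, each separately has the law of independent unmodified records.

Merge all users other than $q$ into one party. Let $\mathbb P^\varnothing$ be the law of $M$ when nothing is planted in layers $i,\dots,T$. The rectangle property gives, on the support of $\mathbb P^\varnothing$,

$$\mathbb P^0(M\mid X,Y)=\mathbb P^\varnothing(M)\,\tau_1(X,M)\,\tau_2(Y,M).$$

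Here $\tau_1$ and $\tau_2$ are the parties' factors, averaged over the positions and the remaining records, and divided by their overall averages. For nonnegative numbers,

$$(1-\tau_1\tau_2)^+\le(1-\tau_1)^++(1-\tau_2)^+ .$$

Apply Lemma 5 to each party's table when nothing is planted. It follows that the mean TV distance between $\mathbb P^0(\,\cdot\mid X,Y)$ and $\mathbb P^\varnothing$ is at most $2\sqrt{N/J}$. A transcript independent of $(X,Y)$ names $\ell_T$ with probability $2^{-m}$. As $2^{-m}+2\sqrt{N/J}<0.01$, the claim follows.

*Adding the costs of the links.* Let $\Theta$ consist of all labels, all positions of true records, and all keys, in all chains. Given $\Theta$, the individual shares and lists are independent, and each is seen by only one user. Let $\boldsymbol\xi_r^{q,i}$ be the share of neighbor $r$ in the key $\mathbf c_i$ of the chain of $q$. Conditional independence gives

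$$\sum_q\sum_{i=1}^T\sum_{r\in\mathcal N_q}I^1(\boldsymbol\xi_r^{q,i};M\mid\Theta)\le B+Qm. \tag{15}$$

Return to the fixed pair $(q,i)$, and let $\eta$ be $\Theta$ without the key $\mathbf c_i$. It has the same law under $\mathbb P^0$ and $\mathbb P^1$, and it determines $\ell_T$. By the claim, the TV distance between the two conditional laws of $M$ given $\eta$ has mean at least $0.49$. It is therefore at least $1/4$ with probability at least $0.32$.

Given $\eta$, we are in the setting of Lemma 6: the key is uniform, and all other shares and lists act as independent private coins. Hence

$$\sum_{r\in\mathcal N_q}I^1(\boldsymbol\xi_r^{q,i};M\mid\Theta)\ge0.32\,\beta d_q\nu. \tag{16}$$

Combining (14), (15), and (16) gives

$$B+Qm\ge0.16\,\beta\,|E|\,\nu\,T .$$

Finally, $Qm\le2|E|n$, which is at most half of the right-hand side when $C_0$ is large. Thus $B=\Omega(|E|n\kappa)$. ∎

### C. Proof of Corollary 2

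Use a single chain with $d=D/2$, and with $D$ in place of $Q$ in its parameters. Give $DV_r$ to worker $r\le d$, and give $2V_0$ to each of the other workers. The average of these functions is $V$, and each has a $C\sqrt D$-Lipschitz gradient.

Rescale them as in Section V-B, with $\varepsilon$ in place of $\varepsilon_q$ and with $L'=L/(C\sqrt D)$. The gap condition then permits $T\asymp L\Delta/(\sqrt D\varepsilon^2)$.

One owner can simulate the second group of workers and the server, and can announce $\ell_T$ with probability at least $0.66$. Inequalities (15) and (16) give $B+m\ge0.32\,\beta d\nu T$, which is the stated bound. ∎

## VI. CONCLUSIONS

Under Assumption 1 and condition (2), finding an $\varepsilon$-stationary solution of the social problem takes $\Theta(|E|nL\Delta/\varepsilon^2)$ bits in the worst case, on every graph without isolated users. Dynamic pricing attains this order with messages between neighbors only. Broadcast, richer messages, and unlimited local computation can improve only the constant.

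The constants in our proof are far from practical, and we do not know the smallest dimension at which the bound holds. The hard costs also have exponentially long descriptions. For the sum-rate problems of [1], the users can instead exchange their channel coefficients, and the optimal signaling for those problems is not settled here.
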